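# The Least Load for Chaos in a Network of Non-Monotonic Neurons which Infers Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The macroscopic recursion of an extremely diluted network of neurons with fatigue, which infers concepts from samples, is known to lose its chaos at large load $\alpha$. We ask how small the load may be. Chaos means here positive topological entropy. In the usual Gaussian approximation for the samples, any amount of sample noise forces a positive least load $\alpha_c$. In that approximation, for fixed noisy samples and a small threshold of fatigue $\theta$, we prove that $\alpha_c=\theta^{\nu_\infty+o(1)}$, where $\nu_\infty=1.9370545\ldots$ is an explicit transcendental number independent of the samples. Along $\alpha=\theta^\nu$, three borderline exponents aside, there is chaos for small $\theta$ exactly when $15/11<\nu<\nu_\infty$. We also treat many three-state samples without the Gaussian approximation. If their activity is below one and their correlation is below $\theta$, then $\alpha_c$ has the same exponential rate as the error of a majority vote among them.

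## I. Introduction

Irregular motion reaches a recurrent neural network by two routes. One is disorder in the synapses, which makes the single neurons chaotic [1]. The other is a non-monotonic response, which can make even the macroscopic overlaps chaotic. The second route is best seen under extreme dilution, where the order parameters obey a closed recursion [2].

Bollé and Vinck found such chaos in the retrieval of patterns by analog neurons [3]. Dominguez found it in the inference of concepts from samples, with three-state neurons which fall silent when their field exceeds a threshold of fatigue [4]; see also [5]. Caroppo *et al.* examined the strange attractor and the periodic windows of a related planar map [6]. Mainieri and Erichsen drew the phase diagram for reverse-wedge neurons [7]. As far as we know, the borders of chaos in these models have been located only numerically.

In Ref. [4] the chaos is attributed to the non-monotonicity, and the noise from the other stored concepts is what destroys it at large load. Here we ask the opposite question: does the chaos need this noise, and how much of it?

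The mechanism behind the answer is simple. After a good inference the fields are large, and only a small fraction $Q$ of the neurons escapes fatigue. These neurons send a signal of order at most $Q$, against a noise of order $\sqrt{\alpha Q}$. If the signal always wins, the overlap merely alternates. Imperfect samples guarantee some survivors, at the sites where they nearly cancel, so a definite load is needed to drown them.

We compute this load on a logarithmic scale in two limits: strong fatigue, within the Gaussian approximation, and many three-state samples. In the first limit the recursion becomes piecewise linear in logarithmic variables, a device known as ultradiscretization [8], and it reduces to a trapezoid map. Period doubling in trapezoid maps was studied by Beyer and Stein [9] and by Uezu [10], who gave equations for the accumulation point, including the asymmetric case. We redo that renormalization in the form we need. Mahler's method was applied to a kindred constant by Allouche and Cosnard [11]. Our contribution is the reduction itself, and the proof that the smooth planar recursion has the same borders of chaos as its limit.

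We recall the model in the next section. In Section III we give two criteria, for order and for chaos, and solve the limiting dynamics. The three theorems and our conclusions are in the last section.

## II. The model

The neurons $\sigma_{it}\in\{0,\pm1\}$ are updated in parallel by $\sigma_{i,t+1}=F_\theta(\sum_jJ_{ij}\sigma_{jt})$, where

$$F_\theta(h)=\mathrm{sgn}(h)\ \text{ for }|h|<\theta,\qquad F_\theta(h)=0\ \text{ otherwise}.$$

There are $p$ random concepts $\xi^\mu_i=\pm1$, each with $s$ samples $\eta_i^{\mu\rho}=\xi_i^\mu\lambda_i^{\mu\rho}$. The independent variables $\lambda$ have mean $b>0$, the *correlation*, and mean square $a\ge b^2$, the *activity*. Each neuron receives $C$ Hebbian synapses $J_{ij}=C^{-1}\sum_{\mu\rho}\eta_i^{\mu\rho}\eta_j^{\mu\rho}$, and the *load* is $\alpha=p/C>0$.

Let $m$ be the symmetric overlap with the samples of one concept, and $Q$ the fraction of active neurons. Under extreme dilution they evolve by the map $\Phi$ of Ref. [4]:

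$$m'=\frac1{as}\big\langle K\,F_\theta(amK+\sqrt{\alpha rQ}\,z)\big\rangle,\qquad Q'=\big\langle F_\theta^2(amK+\sqrt{\alpha rQ}\,z)\big\rangle. \tag{1}$$

Here $r=s[a^2+(s-1)b^4]$, $K$ is a sum of $s$ copies of $\lambda$, and $z$ is an independent standard Gaussian with density $\varphi$. All our results concern this map, in one of two versions.

- In the *Gaussian recursion*, which is the one iterated in Ref. [4], $K$ is replaced by a Gaussian of mean $sb$ and variance $s(a-b^2)$.
- In the *three-state recursion*, $\lambda=\pm1$ with probabilities $(a\pm b)/2$, and $\lambda=0$ otherwise.

The map acts on a compact rectangle $|m|\le\langle|K|\rangle/as$, $Q_{\min}\le Q\le1$, with $Q_{\min}>0$. It is symmetric under $m\to-m$ and preserves the sign of $m$. On the line $m=0$ it is a decreasing map of $Q$, whose limit points have period one or two. We therefore take $m>0$.

We call $\Phi$ *chaotic* if its topological entropy is positive. We call it *regular* if, for some $n$, all limit points of all orbits are fixed by $\Phi^{2^n}$. A regular map has only periodic recurrent points, and so has zero entropy. The *least load* is

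$$\alpha_c=\inf\{\alpha>0:\ \Phi\text{ is chaotic}\}.$$

## III. Diluted dynamics at low load

### Two criteria

A compact set $\Omega=G(\Omega)$ is *chain transitive* for a continuous map $G$ if any two of its points, equal or not, can be joined inside $\Omega$ by an orbit with arbitrarily small errors at each step. The limit set of an orbit in a compact space is chain transitive, and the restriction of $G$ to a chain transitive set has no proper attractor [12]. It follows from the definition that the property passes to Hausdorff limits when the maps converge uniformly.

The first criterion says that an almost increasing map has no recurrence except fixed points.

**Lemma 1.** *Let $\Omega\subset\mathbb R\times\mathbb R^k$ be chain transitive for $G:(\psi,\zeta)\mapsto(\psi',\zeta')$. Suppose that the differences between any two points of $\Omega$, ordered so that $\delta\psi\ge0$, obey*

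$$\delta\psi'\ge-\tfrac1{10}(\delta\psi+|\delta\zeta|),\qquad|\delta\zeta'|\le\tfrac1{10}(\delta\psi+|\delta\zeta|). \tag{2}$$

*Then $G$ fixes every point of $\Omega$.*

*Proof.* Let $\Delta=\max_\Omega|\psi'-\psi|$. Following two points backwards in $\Omega$ gives

$$|\delta\zeta|\le\sum_{j\ge1}10^{-j}(|\delta\psi|+2j\Delta)\le\tfrac14(|\delta\psi|+\Delta).$$

If $\Delta=0$, we apply this to a point and its image, and we are done.

Otherwise, reversing $\psi$ if necessary, some point $P$ has $\psi'=\psi_P+\Delta$. By (2), a point with $\psi_P\le\psi\le\psi_P+2\Delta$ has $\psi'\ge\psi_P+\Delta-\frac{11}{40}\Delta$. A point with larger $\psi$ has $\psi'\ge\psi_P+\Delta$. Thus no orbit with errors below $\Delta/2$ returns from $P$ to $P$, a contradiction. ∎

For a sequence of planar maps on convex sets, (2) eventually holds if the Jacobians have, uniformly, the form

$$\begin{pmatrix}\ge-o(1)&o(1)\\ O(1)&o(1)\end{pmatrix}. \tag{3}$$

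It suffices to multiply the second coordinate by a small constant.

The second criterion is the topological horseshoe [13]. Consider the strip $m_1\le m\le m_2$, and call a *crossing* any path in it which joins its two sides.

**Lemma 2.** *Let $S_0,S_1$ be disjoint compact subsets of the strip. Suppose that every crossing has, in each $S_i$, a subpath which $\Phi^n$ maps to a crossing. Then $\Phi$ is chaotic. This happens with $n=2$ if, for all $Q$,*

$$m=m_1\Rightarrow m'>m_2,\ m''<m_1;\qquad m=m_2\Rightarrow m'<m_1,\ m''<m_1. \tag{4}$$

*Proof.* By induction and compactness, every sequence of the sets $S_i$ is the itinerary of a point. So $\Phi^n$ has the full two-shift as a factor on a compact invariant set.

Under (4), $m'=m_1$ implies $m''>m_2$. Hence the set where both $m$ and $m''$ lie in $[m_1,m_2]$ splits into two compact parts, with $m'>m_1$ and with $m'<m_1$. Along a crossing, $m''$ sweeps $[m_1,m_2]$ before the first point where $m'=m_1$, and again after the last one. ∎

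### Logarithmic variables

For the Gaussian recursion put

$$g=\frac{sb^2}{\theta},\qquad\epsilon^2=\frac{a-b^2}{sb^2},\qquad y=\frac{sab\,m}{\theta},\qquad w=\frac{\alpha rQ}{\theta^2}.$$

The variable $X=K/sb$ has mean $1$ and variance $\epsilon^2$, and

$$y'=g\langle XF_1(yX+\sqrt w\,z)\rangle,\qquad Q'=\mathrm{Prob}(|yX+\sqrt w\,z|<1). \tag{5}$$

Suppose $\epsilon>0$, and let $v=\epsilon^2y^2+w$, $x=y/\sqrt v$ and $\omega=1/(1+v)$. The normalized field $h=(yX+\sqrt wz)/\sqrt v$ has mean $x$ and unit variance. Given $h$, the mean of $X$ is $1+\epsilon^2x(h-x)$. Therefore

$$y'=2g\varphi(x)\int_0^{1/\sqrt v}e^{-h^2/2}\big[(1-\epsilon^2x^2)\sinh xh+\epsilon^2xh\cosh xh\big]\,dh,$$

$$Q'=2\varphi(x)\int_0^{1/\sqrt v}e^{-h^2/2}\cosh xh\,dh .$$

The second integrand, and the first divided by $xh$, are positive, analytic, even in $h$ and of Gaussian decay. Since $1/v=\omega/(1-\omega)$, we obtain

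$$y'=g\,x\,\omega\,A(x,\omega),\qquad Q'=\sqrt\omega\,B(x,\omega). \tag{6}$$

The functions $A,B$ depend only on $\epsilon$. They are positive and $C^1$ on the closed rectangle $[0,1/\epsilon]\times[0,1]$.

Now fix $s,a,b$ and let $\theta\to0$ with $\ln\alpha/\ln\theta\to\nu$. Write

$$y=\theta^{-Y},\qquad\sqrt w=\theta^{-W},\qquad V=\max(Y,W),\qquad V_+=\max(V,0),\qquad d=1-\nu/2 .$$

By (6), for finite $\nu$ the map $\Phi$ converges uniformly in these variables to

$$\Psi:\qquad Y'=1+Y-V-2V_+,\qquad W'=d-\tfrac12V_+ . \tag{7}$$

In the phase space, $Y\le1+o(1)$ and $W\le d+o(1)$.

We also need the derivatives. They follow from (6) and

$$\mathrm d\ln x=(1-\epsilon^2x^2)\,\mathrm d\ln(y/\sqrt w),\qquad \mathrm d\ln\omega=-2(1-\omega)\,\mathrm d\ln(y/x).$$

Thus the Jacobian in $(Y,W)$ is a fixed continuous function of $(x,\omega)$ on the closed rectangle. At the four corners it equals the four Jacobians of $\Psi$, so it converges to that of $\Psi$ wherever $\Psi$ is smooth. On three edges we know its signs.

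(i) Where $Y>W$, we have $x\to1/\epsilon$. On this edge the $W$ derivatives vanish. Also $\partial_YY'\le0$, because $y'=g\langle|X|\,1_{|X|<1/y}\rangle$.

(ii) Where $V<0$, we have $\omega\to1$. On this edge $\partial_YY'=-\partial_WY'\ge0$, because $\langle X\,\mathrm{sgn}(yX+\sqrt wz)\rangle$ increases with $y/\sqrt w$.

(iii) Where $Y<W$, we have $x\to0$. On this edge $\partial_YY'=1$ and $-3\le\partial_WY'\le-1$, because $y'\propto yw^{-1/2}(1-e^{-1/2w})$.

### The limiting interval map

Call a point *high* if $Y>\max(W,0)$. If $Y\ge\max(W,0)$, its image under $\Psi$ is $(1-2Y,\ d-Y/2)$. Its second image then has first coordinate

$$T(Y)=\min\{4Y-1,\ \ 1,\ \ 2-3d-\tfrac12Y,\ \ 2-d-\tfrac32Y\}. \tag{8}$$

Let $\bar Y=\max T$. Define

$$\beta_{-1}=\tfrac12,\qquad\beta_0=\tfrac23,\qquad\beta_{k+1}=\beta_k\beta_{k-1}^2,$$

$$\Pi=\prod_{k\ge0}(1-\beta_k)=\frac13\cdot\frac56\cdot\frac{25}{27}\cdot\frac{485}{486}\cdots,\qquad\nu_\infty=\frac{6+\Pi}{4-3\Pi}=1.9370545\ldots \tag{9}$$

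**Lemma 3.** *(a) Let $1<\nu<15/11$ or $\nu_\infty<\nu<\infty$. Then $T$ maps $(\frac13,\bar Y]$ into itself. Every orbit in $[\frac13,\bar Y]$ converges to one of finitely many cycles $O_0=\{\frac13\},O_1,\dots,O_n$, whose periods are powers of two. The last one is asymptotically stable. Each of the others is repelling and avoids the corners of $T$, and orbits starting near it, but not on it, converge to later cycles.*

*(b) Let $15/11<\nu<\nu_\infty$. Then some interval $I\subset[\frac13,1]$ contains in its interior two disjoint closed intervals which an iterate of $T$ maps onto $I$, with all intermediate images in $Y\ge\frac13$.*

*Proof for $\nu\ge3/2$.* Here $d\le\frac14$, the third term of (8) is redundant, and $\bar Y=1$. The substitution $Y=\frac13+\frac{1+3\nu}9z$ turns $T$ into the member $k=0$ of the family

$$f_k(z)=\min\{z/\beta_{k-1}^2,\ H_k,\ (1-z)/\beta_k\},\qquad H_0=\frac6{1+3\nu}.$$

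The plateau of $f_k$ has length $\ell_k=1-H_k(\beta_{k-1}^2+\beta_k)$. Put $z_k=1/(1+\beta_k)$. There are three cases.

If $H_k\le z_k$, then $H_k$ is a stable fixed point on the plateau, and it absorbs all of $(0,1)$.

If $H_k\ge1$, two disjoint intervals are mapped onto $[0,1]$. Then $f_k^3$ has eight such intervals, and two inner ones give (b).

If $z_k<H_k<1$, the fixed point $z_k$ is repelling, and every orbit in $(0,1)$ enters $J_k=[\beta_{k-1}^2z_k,\,z_k]$. The ends of $J_k$ map to $z_k$. All other points near $z_k$ lie in the interior of $J_k$ or are mapped there. On $J_k$ we have $f_k^2=(1-f_k)/\beta_k$. In the coordinate $(z_k-z)/|J_k|$ this map is $f_{k+1}$, with

$$H_k=z_k+\beta_k|J_k|H_{k+1},\qquad\ell_k=|J_k|\,\ell_{k+1}. \tag{10}$$

The map $H_{k+1}\mapsto H_k$ is an increasing contraction of $[0,1]$ into $[z_k,1)$. Hence exactly one value of $H_0$ stays in the third case forever. Larger values end in the second case. Smaller values end in the first, at some level $k$, and give (a). The cycles are then those of the origins of $f_0,\dots,f_k$, followed by that of $H_k$, which has period $2^k$ under $T$.

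At the exceptional value $\ell_k\to1$, so that

$$1-\frac{11}{2(1+3\nu)}=\ell_0=\prod_{j\ge0}\frac{1-\beta_{j-1}^2}{1+\beta_j}=\frac34\,\Pi .$$

This is $\nu=\nu_\infty$. Stopping the product at $j=k$ gives the value $\nu_k$ at which $H_k=z_k$:

$$\nu_0=3,\qquad\nu_1=2,\qquad\nu_2=\tfrac{33}{17},\qquad\nu_3=\tfrac{277}{143},\quad\dots \tag{11}$$

*Proof for $1<\nu<3/2$.* Now $\frac14<d<\frac12$ and there is no plateau. The slope of $T$ is $4$ up to $Y_c=\frac23(1-d)$, then $-\frac12$ up to $2d$, and $-\frac32$ beyond. We have

$$\bar Y=\tfrac13(5-8d),\qquad T(\bar Y)=\min\{3d-\tfrac12,\ \tfrac16(7-10d)\}.$$

Suppose $\nu<15/11$, that is, $d>\frac7{22}$. Then $T(\bar Y)>Y_c$. Every orbit in $(\frac13,\bar Y]$ enters $(Y_c,\bar Y]$ and stays there, where $T$ is decreasing. The slope of $T^2$ is $\frac94$ on the interval where both $Y$ and $T(Y)$ exceed $2d$, and at most $\frac34$ elsewhere.

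For $d\ge\frac13$ that interval is empty, and a fixed point attracts all these orbits. For $d<\frac13$ it contains a repelling fixed point. On each side of this point $T^2$ has exactly one more fixed point, which attracts that side and has multiplier $\frac34$. This gives (a).

Suppose instead $d<\frac7{22}$. Then $T^2(Y_c)=Y_c-D$, with $D=(7-22d)/6>0$. Let $Y_*=(4-2d)/5>2d$ be the fixed point on the last branch.

On $[Y_c,Y_*]$ the map $T^2$ rises with slope at least $\frac34$. So it equals $Y_c$ at some $Y_+<Y_*$ with $Y_+\le Y_c+\frac43D$. To the left of $Y_c$ it has slope $-6$ until it attains $Y_*$. So it equals $Y_+$ at some $Y_->\frac13$ with $Y_-\ge Y_c-\frac7{18}D$.

Under $T^2$, the interval $[Y_-,Y_c]$ therefore covers itself and $[Y_c,Y_+]$, which in turn covers $[Y_-,Y_c]$. A high iterate maps at least five non-overlapping subintervals of $[Y_-,Y_c]$ onto it. The second and the fourth give (b). ∎

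## IV. Attractors and conclusions

We first show that a positive least load is due to the imperfection of the samples.

**Theorem 1.** *Fix $s,a,b,\theta$ in the Gaussian recursion. If $a>b^2$, then for small $\alpha$ all limit points have period one or two, so that $\alpha_c>0$. If $a=b^2$ and $\theta<sb^2$, then $\Phi$ is chaotic for all small $\alpha$.*

*Proof.* Let $\epsilon>0$. For small $\alpha$, Eq. (6) gives $y'\ge c\min(1,y/\sqrt w)\ge\min(c,2y)$, with $c>0$ independent of $\alpha$. So every orbit enters the region $y\ge c$ and stays there. In this region, in the variables $(y,Q)$, the map converges in $C^1$ as $\alpha\to0$ to one which ignores $Q$ and has $y'$ decreasing in $y$. The Jacobian of $\Phi^2$ then has the form (3), and Lemma 1 applies.

Let $\epsilon=0$ and $g>1$, and fix $y_2\in(1,g)$. As $\alpha\to0$, uniformly in $Q$, the value $y=\frac12$ gives $y'\to g$. Any $y\ge y_2$ gives $Q'\le e^{-c/\alpha}$ and $y'\le gQ'$, and then

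$$y''\le gy'/\sqrt{w'}\le g^2\theta\sqrt{Q'/\alpha r}\to0 .$$

Thus (4) holds for the strip $\frac12\le y\le y_2$. ∎

### Strong fatigue

Below, "period $n$" means that there is exactly one stable cycle with $m>0$, and that its period is $n$. The numbers $\nu_k$ are those of Eq. (11), with $\nu_{-1}=\infty$.

**Theorem 2.** *Fix $s$ and $a>b^2$ in the Gaussian recursion, and let $\theta\to0$ with $\ln\alpha/\ln\theta\to\nu$. For all sufficiently small $\theta$ the behavior is as follows.*

| Exponent | Behavior |
|---|---|
| $\nu<1$ | regular, $m_t\to0$ |
| $1<\nu<4/3$ | regular, period $2$ |
| $4/3<\nu<15/11$ | regular, period $4$ |
| $15/11<\nu<\nu_\infty$ | chaotic |
| $\nu_k<\nu<\nu_{k-1}$, $k\ge0$ | regular, period $2^{k+1}$ |
| $\nu=4/3$, $\nu=\nu_k$ or $\nu=\infty$ | regular |

*In particular $\alpha_c=\theta^{\nu_\infty+o(1)}$. The number $\nu_\infty$ is transcendental.*

*Proof.* For $\nu<1$, Eq. (6) gives $y'/w'\le\mathrm{const}\cdot(\theta/\alpha)\,y/w$, with $\theta/\alpha\to0$. So $m_t\to0$, and Lemma 1 applies to $\Phi^2$ on the line $m=0$. From now on $\nu>1$.

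*Chaos.* In the range of Lemma 3(b) we have $d<\frac13$, so every point with $Y\ge\frac13$ is high. Take for $S_0,S_1$ the strips over the two intervals of that lemma, and for the whole strip the one over their convex hull. On each $S_i$, an iterate of $\Phi^2$ has first coordinate uniformly close to the corresponding iterate of $T$. Lemma 2 applies.

*Limit sets stay bounded.* A point with $Y\ge W$ has $Y'\ge-1-o(1)$. If $d\le\frac14$, a point with $Y<W$ has $Y'\ge Y+\frac14-o(1)$.

If $\frac14<d<\frac12$, consider a run of consecutive points with $Y<W$. After its first point we have $W\ge d/2-o(1)>0$. The negative quantity $Y-2W$ then grows by $1-2d+o(1)$ per step, so the run ends. If it started at $Y\ge-1-o(1)$, then $Y-2W\ge-\frac52-o(1)$ from its second point on.

In both cases every orbit eventually stays in $Y\ge-3$. For finite $\nu$, all limit sets thus lie in a fixed compact set. For $\nu=\infty$ we have $W\to-\infty$, so (i) holds throughout $Y\ge-3$, and Lemma 1 applies directly to $\Phi^2$. It remains to treat the range of Lemma 3(a).

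*Chain transitive sets of $\Psi$ are cycles.* Let $\Omega$ be such a set. We first check that $V\le\bar Y$ on it. This is clear for $d\le\frac14$.

For $d>\frac14$, take a point with $V_+=u$. Its image has $Y'\le1-2u$ and $W'=d-u/2$. If $u\ge Y_c$, then $1-2u\le W'$. In this region the first component of (7) increases with its first argument, so $Y''\le T(u)$. If $u\le Y_c$, then $Y''\le1-2W'\le4Y_c-1$. In both cases $Y''\le\bar Y$. Moreover $W''\le d/2+u/4$. Since $\Psi(\Omega)=\Omega$, we get $\max_\Omega V\le\max(\bar Y,2d/3)=\bar Y$.

As above, every orbit in $\Omega$ reaches a point with $Y\ge W$. This point or its image lies in

$$\mathcal H=\{\tfrac13\le Y\le\bar Y,\ W\le Y\}.$$

The map $\Psi^2$ sends $\mathcal H$ to high points of $\mathcal H$. For $d\le\frac14$ this follows from $W''\le d$. For $d>\frac7{22}$ it follows from

$$W''\le d-\tfrac12+Y<T(Y)\quad(Y\le Y_c),\qquad W''\le\tfrac d2+\tfrac{\bar Y}4<Y_c<T(Y)\quad(Y\ge Y_c).$$

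So every orbit in $\Omega$ converges to the cycle of $\Psi$ lying over some $O_j$. That cycle is a fixed point for $j=0$, and otherwise has twice the period of $O_j$.

Take the largest $j$ whose cycle lies in $\Omega$, and a point of it in $\mathcal H$. If $j<n$, all nearby points of $\Omega$ have the same $Y$, since otherwise they would converge to a later cycle. (For $j=0$, a point just below $\frac13$ is mapped just above it.) These points therefore land on the cycle at once. If $j=n$, the cycle is asymptotically stable. Either way it is an attractor of $\Psi|_\Omega$, and so it equals $\Omega$.

*Return to the smooth map.* By compactness, the limit sets of $\Phi$ approach these cycles uniformly as $\theta\to0$. Near a high point, the Jacobian of $\Phi$ has columns $(-2,-\frac12)$ and $(0,0)$, up to $o(1)$. The Jacobian of $\Phi^2$ therefore has second column $o(1)$. Its upper left entry is

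$$-2\,\partial_YY'-\tfrac12\,\partial_WY'+o(1),$$

with the derivatives taken at the intermediate point. Up to $o(1)$, this is nonnegative in case (i) and nonpositive in cases (ii) and (iii).

One of these cases applies unless the intermediate point has $Y=W\ge0$. That would require $d\ge\frac14$ and a cycle of $T$ through $Y_c$, and there is none. So each factor along a cycle has a definite sign, up to $o(1)$. After two full turns the Jacobian has the form (3), and Lemma 1 proves regularity.

Cycles of $\Phi$ near a repelling $O_j$ are unstable, because the Jacobians converge there. In the open ranges of the table, $O_n$ has multiplier $0$, $-\frac12$ or $\frac34$. The return map of $\Phi$ is then a contraction near it, in a suitable norm, and this gives the stated periods.

For the claim on $\alpha_c$, suppose that chaotic loads $\alpha\le\theta^{\nu_\infty+\delta}$ existed along a sequence $\theta\to0$, for some $\delta>0$. A subsequence would have an exponent in $(\nu_\infty,\infty]$, contradicting regularity. The opposite bound is the chaotic row of the table.

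*Transcendence.* We use the following case of Mahler's theorem [14]. Let $f$ be a power series over a number field, convergent for $|z|<1$ and not an algebraic function. Suppose that $f(z)=\pi(z)f(z^4)$ for a polynomial $\pi$ over that field. Then $f(q)$ is transcendental for every algebraic $q$ with $0<|q|<1$ and $\pi(q^{4^j})\ne0$ for all $j\ge0$.

Take $\gamma=2\cdot3^{-1/3}$ and $q=3^{-2/3}$. By induction, $\beta_k=\gamma^{(-1)^k}q^{2^k}$. Set

$$\pi(z)=(1-\gamma z)(1-z^2/\gamma),\qquad f(z)=\prod_{j\ge0}\pi(z^{4^j}).$$

Then $\pi(q^{4^j})=(1-\beta_{2j})(1-\beta_{2j+1})\neq0$ and $f(q)=\Pi$. Since $\gamma>1$, the function $f$ has infinitely many zeros $\gamma^{-1/4^j}$ in the unit disk, so it is not algebraic. Hence $\Pi$ is transcendental, and so is $\nu_\infty$. ∎

*Remark:* For $15/11<\nu<3/2$ the sensitivity is also typical, in the following sense. Start from $Q_0=1$ and $m_0=\theta^{1-Y_0}$. For all but countably many $Y_0\in[\frac13,\frac23]$, the Liapunov exponent with the limit $\theta\to0$ taken first is positive:

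$$\liminf_{t\to\infty}\ \lim_{\theta\to0}\ \frac1t\ln\left|\frac{\partial\ln m_t}{\partial\ln m_0}\right|\ge\frac1{15}\ln\frac32 .$$

To see this, discard the orbits which meet a corner, and label the branches of $T$ with slopes $4,-\frac12,-\frac32$ by $\mathsf L,\mathsf M,\mathsf R$. If $T$ falls below $\frac13$, the point is still high, because $3d-\frac12>d$. One more step, of slope $-2$, then brings it to $\mathsf L$.

Each $\mathsf M$ is followed by $\mathsf R$, and this pair sends $e=Y-Y_c$ to $\frac34e-D$. A run of such pairs therefore ends in $\mathsf L$, after at most three pairs if it starts from $e\le5D$. If $2d-Y_c\le5D$, every run starts there. Otherwise $5D<\frac2{11}<\bar Y-2d$. In that case the first run ends in $-D\le e\le0$, and the pair $\mathsf{LR}$ sends $e$ to $-D-6e$, so the interval $[-D,5D]$ traps the orbit.

After a transient, the itinerary thus splits into blocks $\mathsf R$ and $(\mathsf{MR})^k\mathsf L$ with $k\le3$. Each block lasts at most 15 time steps and expands by at least $\frac32$.

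### Many samples

We now keep the threshold fixed and drop the Gaussian approximation. Let $0<b\le a<1$, and put

$$\kappa=1-a+\sqrt{a^2-b^2},\qquad P_k=\mathrm{Prob}(|K|=k).$$

For $a>b$, tilting $\lambda$ to a symmetric law gives

$$\mathrm{Prob}(K=k)=\kappa^s\left(\frac{a+b}{a-b}\right)^{k/2}\widetilde{\mathrm{Prob}}(K=k),$$

where the last factor refers to a lazy symmetric walk. For $a=b$ the law of $K$ is binomial. In both cases $P_k=\kappa^{s+o(s)}$ for each fixed $k$. Likewise $\mathrm{Prob}(K\le0)=\kappa^{s+o(s)}$, which is the probability that a majority vote among the samples fails at a given site.

**Theorem 3.** *In the three-state recursion fix $0<b\le a<1$ and $\theta>b$. Let $s\to\infty$ and $\alpha\to0$, with $s\ln\kappa/\ln\alpha\to\tau<\infty$. For all large $s$:*

*(a) if $\tau<1$, all limit points have period one or two;*

*(b) if $\tau>1$, the map is chaotic;*

*(c) if $\tau$ is not an integer, the orbit started on the concept converges to a stable cycle of period $1+\lceil\tau\rceil$.*

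*In particular $\alpha_c=\kappa^{s+o(s)}$.*

*Proof.* Put $u=am$, so that $u\le\bar u=\langle|K|\rangle/s$ and $\bar u\to b$. The noise $\Sigma=\sqrt{\alpha rQ}$ is exponentially small in $s$. With $\mathcal N$ the Gaussian distribution function, Eq. (1) reads

$$u'=\frac1s\sum_{k\ge1}kP_k\bar F(ku),\qquad Q'=\sum_{k\ge0}P_k\Big[\mathcal N\big(\tfrac{\theta-ku}\Sigma\big)-\mathcal N\big(\tfrac{-\theta-ku}\Sigma\big)\Big], \tag{12}$$

$$\bar F(h)=\mathcal N\big(\tfrac{\theta-h}\Sigma\big)-2\mathcal N\big(\tfrac{-h}\Sigma\big)+\mathcal N\big(\tfrac{-\theta-h}\Sigma\big).$$

The slope of $\bar F$ is at most $1/\Sigma$. On $[0,\theta/2]$ it is at least $\varphi(h/\Sigma)/2\Sigma$. Hence, with a constant $c>0$,

$$c\min(1,u/\Sigma)\le u'\le su/\Sigma\qquad\text{for }0<u\le\theta/2s. \tag{13}$$

(b) For $b/2\le u\le\bar u$, only boundedly many values of $k$ escape fatigue, up to doubly exponentially small terms, and $k=1$ is among them. So $u'$ and $Q'$ are both $\kappa^{s+o(s)}$. By (13), $u''\le e^{o(s)}(\kappa^s/\alpha)^{1/2}$, which is exponentially small. On the other hand, $u=\theta/2s$ gives $u'=b+o(1)$. Thus (4) holds for the strip $\theta/2s\le u\le b/2$.

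(c) The concept is the point $(u,Q)=(b,1)$ of the box $[b/2,\bar u]\times[\frac12,1]$. From any point of the box, the first step is as in (b). Then (13) gives inductively

$$u_j/\Sigma_j=\kappa^{s/2}\alpha^{-j/2}e^{o(s)},\qquad1\le j\le n=\lceil\tau\rceil,$$

with $u_j$ exponentially small and $Q_{j+1}=1-o(1)$. At $j=n$ this ratio is exponentially large. The next step lands on $(\bar u,1)$, with an error and a Jacobian which are doubly exponentially small. The other Jacobians are $e^{O(s)}$, so $\Phi^{n+1}$ is a contraction of the box.

(a) Let $R=(\kappa^s/\alpha)^{1/2}$, which grows at least exponentially in $s$. Call a quantity *negligible* if it is smaller than every power of $1/R$. Let $\Gamma(\psi)$, $1\le\psi\le s$, be the polygon in the $(u,Q)$ plane which interpolates linearly between the points

$$\Gamma(j)=\Big(\frac1s\sum_{k\le j}kP_k,\ \sum_{k\le j}P_k\Big).$$

Consider the points $(u,Q)=\Gamma(\psi)+\zeta$ with $|\zeta|\le P_1/2s$. There $u/Q=e^{o(s)}$ and $Q\ge\kappa^{s+o(s)}$. Consequently $u/\Sigma$ and $Q/\Sigma$ are at least $R^{1-o(1)}$, and $1/\Sigma\le R^{O(1)}$.

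Modify $\mathcal N$ negligibly in $C^1$ to a nondecreasing function $\chi$, equal to $0$ below $-\sqrt R$ and to $1$ above $\sqrt R$. Lift $\Phi$ to the variables $(\psi,\zeta)$ by

$$\psi'=\sum_{k=1}^s\chi\big(\tfrac{\theta-ku}\Sigma\big),\qquad\zeta'=\Phi(u,Q)-\Gamma(\psi').$$

The first term of the sum is $1$. The terms do not increase with $k$, and at most one lies strictly between $0$ and $1$, since $u/\Sigma>2\sqrt R$. Comparison with (12) shows that $\zeta'$ and its first derivatives are negligible. In particular the region is invariant. By (13) every orbit reaches $u>\theta/2s$, and the same comparison puts its next point in the region.

Along the polygon, $0\le\dot Q\le s\dot u$. Wherever $|\theta-ku|\le\sqrt R\,\Sigma$ we thus have

$$\frac{\partial}{\partial\psi}\frac{\theta-ku}\Sigma\le-\frac{\dot u}\Sigma\Big(1-\frac{s\sqrt R\,\Sigma}{2Q}\Big)\le0 .$$

So $\psi'$ is nonincreasing in $\psi$. Its Lipschitz constant in $(\psi,\zeta)$ is at most $R^{c'}$, for a fixed $c'>0$. After $\zeta$ is multiplied by $R^{3c'}$, the second iterate of the lift satisfies (2). Lemma 1 finishes the proof. ∎

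### Conclusions

With imperfect samples, fatigue alone makes the inference oscillate, and the noise from the other concepts is needed to make it chaotic. In this respect the generalization model differs from the retrieval of perfect patterns, where chaos can persist down to zero load.

Under strong fatigue, chaos of the Gaussian recursion reaches the origin of the $(\theta,\alpha)$ plane through a horn between $\theta^{\nu_\infty}$ and $\theta^{15/11}$. With many three-state samples, chaos begins when the error of the majority vote falls below the load, that is, at $s\simeq\ln\alpha/\ln\kappa$. Each further batch of that many samples adds one step to the period of the inference.

These results have definite limits. The absence of chaos holds for every initial condition. Its presence is proved through horseshoes, which need not attract, and Theorem 3(c) shows that they can coexist with a stable cycle. We do not prove that a strange attractor exists at a given $\theta>0$. Theorem 2 leaves out the exponents $1$, $15/11$ and $\nu_\infty$. It also uses the Gaussian law of $K$ near zero, so it does not cover three-state samples at fixed $s$. Finally, all statements concern the recursion (1), and the long-time behavior of a finite network is a separate problem.
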